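# The optimal constant in Talagrand's comparison theorem on convex domains

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

This note determines how far the expected supremum of a subgaussian process on a convex domain can exceed that of the Gaussian process which dominates it. The answer is a factor of two, and no smaller factor works in all dimensions.

Let $\gamma$ be a standard normal vector in $\mathbb R^n$. For a finite nonempty set $Y\subset\mathbb R^n$ write $G(Y)=\mathbb E\max_{y\in Y}\langle\gamma,y\rangle$.

**Definition 1** *Let $(X_x)_{x\in A}$ be a centered process indexed by $A\subseteq\mathbb R^n$. It is subgaussian on $A$ if for all $x,x'\in A$ and $\lambda>0$*

$$\mathbb E\exp\big(\lambda(X_x-X_{x'})\big)\le\exp\big(\lambda^2\|x-x'\|^2/2\big).\tag{1}$$

*It has subgaussian tails on $A$ if for all distinct $x,x'\in A$ and $t>0$*

$$\Pr\{X_x-X_{x'}>t\|x-x'\|\}\le e^{-t^2/2}.\tag{2}$$

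Condition (1) implies (2), and the Gaussian process $\langle\gamma,x\rangle$ satisfies (1) with equality. Talagrand [13] deduced from the majorizing measure theorem that either condition on $Y$ gives $\mathbb E\max_{y\in Y}X_y\le c\,G(Y)$ with a universal constant $c$. The note [17] builds a nonlinear symmetrization inequality on this result and conjectures that the best $c$ is of order one. Under an additional concentration hypothesis it obtains the bound $18G(Y)+11\operatorname{diam}(Y)$.

Small constants have been found recently. Following work of Liu [10], van Handel [8] and Zadik [14], Khribch and Chérief-Abdellatif [9] obtained $c=2e$ under (1), and $c=2\sqrt2$ for processes linear in $x$. The paper [16] gains a factor $\pi/4$ in the Gaussian half of their argument, which turns these constants into $\pi e/2\approx4.27$ and $\pi/\sqrt2\approx2.22$. Optimal comparison constants seem to have been known only for linear processes in dimension one ([5], [15]).

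The process used in [17] is subgaussian on a convex set containing $Y$, and so is the linear process of any subgaussian random vector. In this situation there is an exact answer.

**Theorem 2** *(i) Let $X$ be subgaussian on a convex set $K\subseteq\mathbb R^n$ and let $Y\subseteq K$ be finite. Then*

$$\mathbb E\max_{y\in Y}X_y\le2\,G(Y).\tag{3}$$

*More generally, for all $m\in\mathbb R^Y$, $x_0\in K$ and $\lambda>0$,*

$$\mathbb E\max_{y\in Y}(X_y+m_y)\le\mathbb E\max_{y\in Y}\big(2\langle\gamma,y\rangle+m_y\big)\tag{4}$$

*and*

$$\frac1\lambda\ln\mathbb E\exp\Big(\lambda\max_{y\in Y}\Big(X_y-X_{x_0}+m_y-\frac\lambda2\|y-x_0\|^2\Big)\Big)\le\mathbb E\max_{y\in Y}\big(2\langle\gamma,y\rangle+m_y\big).\tag{5}$$

*(ii) For every $c<2$ and all large $n$ there are a process $X$, subgaussian on the unit ball of $\mathbb R^n$, and a finite subset $Y$ of the ball such that $\mathbb E\max_{y\in Y}X_y>c\sqrt n\ge c\,G(Y)$.*

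Some remarks:

1. The comparison with arbitrary offsets $m_y$, with an unspecified constant, is due to van Handel [8].

2. The proof does not use the majorizing measure theorem. It produces a version of that theorem with optimal constants on both sides (Theorem 6). The main step is a decomposition of any finitely supported measure into subgaussian measures (Theorem 7).

3. The processes in (ii) are not linear. For linear processes the best constant in (4) is at least $1.328$ by [9], and we do not determine it.

Two consequences are a deviation bound with the exact Gaussian exponent and a comparison in the convex order.

**Corollary 3** *(i) Under the conditions of Theorem 2 (i) let $R=\max_{y\in Y}\|y-x_0\|$ and $\delta\in(0,1)$. With probability at least $1-\delta$,*

$$\max_{y\in Y}X_y-X_{x_0}\le2G(Y)+R\sqrt{2\ln(1/\delta)}.$$

*(ii) If a random vector $\xi$ satisfies $\mathbb Ee^{\langle a,\xi\rangle}\le e^{\|a\|^2/2}$ for all $a\in\mathbb R^n$, then $\mathbb E\varphi(\xi)\le\mathbb E\varphi(2\gamma)$ for every convex $\varphi:\mathbb R^n\to\mathbb R$.*

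Part (i) follows from (5) with $m=0$ and Markov's inequality. Part (ii) is (4) when $\varphi$ is a finite maximum of affine functions, and follows in general by monotone convergence.

The next theorem describes what happens without convexity, or with (2) in place of (1).

**Theorem 4** *Let $Y\subset\mathbb R^n$ be finite with diameter $\Delta$.*

*(i) If $X$ has subgaussian tails on the convex hull of $Y$, then*

$$\mathbb E\max_{y\in Y}X_y\le2G(Y)+1.36\,\Delta.$$

*The coefficient $2$ cannot be lowered, whatever universal coefficient is given to $\Delta$.*

*(ii) If $X$ is subgaussian on $Y$, then (3) and (4) hold with $e\sqrt2<3.85$ in place of $2$. Under this hypothesis the best constant in (3) is at least $\sqrt2\,(1+2/\pi)>2.31$.*

*(iii) If $X$ has subgaussian tails on $Y$, then*

$$\mathbb E\max_{y\in Y}X_y\le e\sqrt2\,G(Y)+1.52\,\Delta\le7.7\,G(Y).$$

So convexity cannot be dropped from Theorem 2. For arbitrary sets, part (ii) improves on $\pi e/2$ but leaves the exact constant open. Part (iii) improves the bound of [17] and removes its additional hypothesis. For the application to weak interactions, Maurer and Pontil [11] have since found a direct argument with small constants, so we concentrate on the comparison theorem itself.

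## 2 Proof of Theorem 2 (i)

The idea is to reveal the location of the maximizer gradually, while a point moves through $K$ towards the current conditional mean. Bounds through the information revealed along a chain appear in [1]. The orthogonality of the increments of the conditional mean is used for linear processes in [9]. The moving point makes this orthogonality available for nonlinear processes.

Let $\mathcal P$ be the simplex of probability measures on $Y$. For $\rho\in\mathcal P$ let $\bar\rho$ be its barycenter, $H(\rho)$ its entropy, and $\rho(m)=\sum_y\rho_ym_y$. Relative entropy is denoted by $KL$. We use the variational formula (see [4])

$$\ln\int e^h\,dP=\max_Q\Big(\int h\,dQ-KL(Q,P)\Big),\tag{6}$$

where $h$ has all exponential moments and $Q$ ranges over the probability measures with $KL(Q,P)<\infty$. The maximum is attained at $dQ\propto e^hdP$. For a mixture $\pi=\sum_jw_j\rho_j$ in $\mathcal P$ we have

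$$\sum_jw_jKL(\rho_j,\pi)=H(\pi)-\sum_jw_jH(\rho_j).\tag{7}$$

**Definition 5** *A chain for $\pi\in\mathcal P$ consists of numbers $u_1>\dots>u_N>0$ and a $\mathcal P$-valued martingale $\pi=\pi_0,\pi_1,\dots,\pi_N$ on a finite probability space, such that $\pi_N$ is the unit mass at a random point $\tau\in Y$. Put*

$$I_k=\mathbb E\,KL(\pi_k,\pi_{k-1}),\qquad D_k=\mathbb E\|\bar\pi_k-\bar\pi_{k-1}\|^2,$$

*and, with the infimum taken over all chains for $\pi$,*

$$\Gamma(Y)=\sup_{\pi\in\mathcal P}\ \inf\ \sum_{k=1}^N\Big(u_kI_k+\frac{D_k}{2u_k}\Big).$$

Note that $\tau$ has law $\pi$.

**Theorem 6** *If $X$ is subgaussian on the convex hull of $Y$, then $\mathbb E\max_{y\in Y}X_y\le\Gamma(Y)$. Moreover*

$$G(Y)\le\Gamma(Y)\le2G(Y),$$

*and neither constant can be improved uniformly in $n$ and $Y$.*

Optimal constants between $G(Y)$ and a different functional, an integrated Bayes risk, are given in [16]. What matters here is that $\Gamma$ also bounds every subgaussian process on the convex hull with constant one.

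Call $\rho\in\mathcal P$ *$u$-subgaussian* if

$$\Lambda_\rho(a):=\ln\sum_y\rho_ye^{\langle a,y-\bar\rho\rangle}\le u^2\|a\|^2/2\quad\text{for all }a\in\mathbb R^n.$$

By (6) this implies

$$\|\bar\nu-\bar\rho\|^2\le2u^2KL(\nu,\rho)\quad\text{for all }\nu\in\mathcal P.\tag{8}$$

By Hoeffding's lemma every $\rho\in\mathcal P$ is $\Delta/2$-subgaussian, where $\Delta=\operatorname{diam}(Y)$.

For $S\subseteq Y$ let $G(S,m)=\mathbb E\max_{y\in S}(\langle\gamma,y\rangle+m_y)$, and define

$$W(\rho)=\inf_{m\in\mathbb R^Y}\big(G(Y,m)-\rho(m)\big).$$

This is the dual form of Fernique's functional [7], the largest correlation of $\gamma$ with a vector of law $\rho$, but we only need the definition just given. Since $G(Y,m)\ge\max_ym_y$, we have $0\le W(\rho)\le G(Y)$. Using $m/c$ in the infimum gives, for $c>0$,

$$c\,W(\rho)+\rho(m)\le\mathbb E\max_{y\in Y}\big(c\langle\gamma,y\rangle+m_y\big).\tag{9}$$

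The following decomposition is proved in Section 3.

**Theorem 7** *For every $u>0$, every $\pi\in\mathcal P$ is a finite mixture $\pi=\sum_jw_j\rho_j$ of $u$-subgaussian measures such that*

$$u\sum_jw_jKL(\rho_j,\pi)\le W(\pi)-\sum_jw_jW(\rho_j).$$

Iterating it gives the chains we need.

**Lemma 8** *Let $\pi\in\mathcal P$, $u_0>0$, $\epsilon>0$ and $r>1$. There is a chain for $\pi$ with $u_k=u_0r^{-k}$ such that*

$$\sum_{k=1}^Nu_kI_k\le W(\pi)+\epsilon\qquad\text{and}\qquad D_k\le2r^2u_k^2I_k\ \text{ for }2\le k\le N.$$

*If $u_0\ge\Delta/2$, the second inequality also holds for $k=1$.*

**Proof.** Choose $N$ with $u_N\ln|Y|\le\epsilon$. For $1\le k<N$, decompose $\pi_{k-1}$ by Theorem 7 with $u=u_k$, and let $\pi_k$ equal $\rho_j$ with conditional probability $w_j$. Finally draw $\tau$ from $\pi_{N-1}$.

For $k<N$ we have $u_kI_k\le\mathbb EW(\pi_{k-1})-\mathbb EW(\pi_k)$. These bounds telescope, $W$ is nonnegative, and $I_N\le\ln|Y|$. This gives the first inequality. The second follows from (8), because $\pi_{k-1}$ is $u_{k-1}$-subgaussian in the cases stated. ■

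We now turn to the process. If $\Pr\{Z>t\}\le e^{-t^2/2}$ for all $t>0$, then for $\lambda>0$

$$\mathbb Ee^{\lambda Z}\le1+\lambda\int_0^\infty e^{\lambda t-t^2/2}dt\le(1+\sqrt{2\pi}\,\lambda)\,e^{\lambda^2/2}.\tag{10}$$

This lets us treat both conditions of Definition 1 together. Let $X$ be defined on $(\Omega,P)$ and indexed by $A\supseteq Y$. Put $\alpha=0$ if we assume (1) on $A$, and $\alpha=\sqrt{2\pi}$ if we assume (2).

Fix $x_0\in A$, a probability measure $Q$ with $KL(Q,P)<\infty$, and a random index $\hat y:\Omega\to Y$. Let $\pi$ be the law of $\hat y$ under $Q$. For $\rho\ll\pi$ and $x\in A$ define

$$Q_\rho=\sum_y\rho_y\,Q(\,\cdot\mid\hat y=y),\qquad f(x,\rho)=\int(X_x-X_{x_0})\,dQ_\rho.$$

The function $f$ is affine in $\rho$. Applying (6) to $h=(X_x-X_{x'})/s$ with $s>0$ gives

$$f(x,\rho)-f(x',\rho)\le s\,KL(Q_\rho,P)+\frac{\|x-x'\|^2}{2s}+s\ln\Big(1+\frac{\alpha\|x-x'\|}s\Big).\tag{11}$$

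Since $dQ_\rho/dQ=\rho_{\hat y}/\pi_{\hat y}$, we have $KL(Q_\rho,P)=KL(\rho,\pi)+\int\ln(dQ/dP)\,dQ_\rho$. For any chain for $\pi$ it follows from (7) that

$$\mathbb E\,KL(Q_{\pi_k},P)=KL(Q,P)+I_1+\dots+I_k.\tag{12}$$

Here and below, expectations of functions of a chain refer to its own finite probability space.

**Lemma 9** *Suppose that $A$ is convex and let $\delta=\operatorname{diam}(Y\cup\{x_0\})$. For every chain for $\pi$,*

$$\begin{aligned}\int(X_{\hat y}-X_{x_0})\,dQ\le{}&u_1KL(Q,P)+\sum_{k=1}^Nu_kI_k+\frac{\mathbb E\|\bar\pi_1-x_0\|^2}{2u_1}+\sum_{k=2}^N\frac{D_k}{2u_k}\\&+\int_0^{u_1}\ln\Big(1+\frac{\alpha\delta}u\Big)du.\end{aligned}$$

**Proof.** Put $u_{N+1}=0$ and $s_k=u_k-u_{k+1}$. For $1\le k\le N$ define

$$v_k=\frac{\bar\pi_k-x_{k-1}}{u_k},\qquad x_k=x_{k-1}+s_kv_k.$$

One can think of $u_k$ as the time remaining, and of $v_k$ as the velocity needed to reach $\bar\pi_k$ in that time. The point $x_k$ lies between $x_{k-1}$ and $\bar\pi_k$. It therefore stays in the convex hull of $Y\cup\{x_0\}$, which is contained in $A$. In particular $\|v_k\|\le\delta/u_k$. Also $x_N=\bar\pi_N=\tau$.

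From $x_k=\bar\pi_k-u_{k+1}v_k$ we get, for $k<N$,

$$v_{k+1}=v_k+\frac{\bar\pi_{k+1}-\bar\pi_k}{u_{k+1}}.$$

So the velocities form a martingale, and

$$\mathbb E\|v_k\|^2=\frac{\mathbb E\|\bar\pi_1-x_0\|^2}{u_1^2}+\sum_{j=2}^k\frac{D_j}{u_j^2}.\tag{13}$$

The quantity to be bounded equals $\mathbb Ef(x_N,\pi_N)$, and $f(x_0,\cdot)=0$. The points $x_{k-1}$ and $x_k$ are determined by $\pi_0,\dots,\pi_k$, and $f$ is affine in the measure. The martingale property and (11) with $s=s_k$ therefore give

$$\begin{aligned}\mathbb Ef(x_N,\pi_N)&=\sum_k\mathbb E\big[f(x_k,\pi_N)-f(x_{k-1},\pi_N)\big]\\&=\sum_k\mathbb E\big[f(x_k,\pi_k)-f(x_{k-1},\pi_k)\big]\\&\le\sum_ks_k\Big(\mathbb E\,KL(Q_{\pi_k},P)+\frac12\mathbb E\|v_k\|^2+\ln\Big(1+\frac{\alpha\delta}{u_k}\Big)\Big).\end{aligned}$$

Insert (12) and (13) and use $\sum_{k\ge j}s_k=u_j$. The logarithmic terms form a lower Riemann sum of the integral in the statement. ■

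**Proof of Theorem 2 (i).** Let $Z$ be the maximum on the left of (5), let $\hat y$ be the first maximizer in a fixed ordering of $Y$, and let $dQ\propto e^{\lambda Z}dP$. Take the chain of Lemma 8 with $u_0=r/\lambda$, so that $u_1=1/\lambda$. By Jensen's inequality,

$$\mathbb E\|\bar\pi_1-x_0\|^2\le\mathbb E\|\tau-x_0\|^2=\int\|\hat y-x_0\|^2dQ.$$

Hence (6) and Lemma 9 with $\alpha=0$ give

$$\frac1\lambda\ln\mathbb Ee^{\lambda Z}=\int Z\,dQ-\frac1\lambda KL(Q,P)\le(1+r^2)\big(W(\pi)+\epsilon\big)+\pi(m).$$

Let $r\to1$ and $\epsilon\to0$, and use (9) with $c=2$. This proves (5). Jensen's inequality and $\lambda\to0$ give (4), and (3) is the case $m=0$. ■

**Proof of Theorem 6.** Apply Lemma 9 with $Q=P$, a maximizer $\hat y$ of $X_y$, and $x_0=\bar\pi$. Since $\mathbb E\|\bar\pi_1-x_0\|^2=D_1$, this gives $\mathbb E\max_yX_y\le\Gamma(Y)$. The choice $X_x=\langle\gamma,x\rangle$ gives $G(Y)\le\Gamma(Y)$. Lemma 8 with $u_0\ge\Delta/2$ gives $\Gamma(Y)\le(1+r^2)(G(Y)+\epsilon)$, and so $\Gamma(Y)\le2G(Y)$.

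The constant $2$ is optimal by Theorem 2 (ii), which is proved in Section 5. If $Y$ is an orthonormal basis, a chain with $N=1$ has $I_1\le\ln n$ and $D_1\le1$. Optimizing $u_1$ gives $\Gamma(Y)\le\sqrt{2\ln n}=(1+o(1))G(Y)$. ■

## 3 Proof of the subgaussian decomposition, Theorem 7

Decompositions of a measure into concentrated pieces at a small cost in entropy were developed by Austin [2] and Eldan [6]. We obtain ours by minimizing $W-uH$ over mixtures. A functional of this form occurs in Santambrogio's approach to moment measures [12]. Using an extremizer that cannot be improved by splitting is a familiar device, which also appears in the account in [3] of Zhao's comparison theorem for log-concave vectors.

First we need some standard facts about $W$.

**Lemma 10** *The function $W$ is continuous on $\mathcal P$. If $\nu$ is supported in $S\subseteq Y$, then*

$$W(\nu)=\inf_{m\in\mathbb R^S}\big(G(S,m)-\nu(m)\big).\tag{14}$$

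*If the support of $\nu$ equals $S$, the infimum is attained. For a minimizer $m$, the map $T(z)=\arg\max_{y\in S}(\langle z,y\rangle+m_y)$ sends $\gamma$ to a point with law $\nu$.*

**Proof.** As an infimum of affine functions, $W$ is concave and upper semicontinuous. If $\rho_i\to\rho$ and $0<\epsilon<1$, then for large $i$ we can write $\rho_i=(1-\epsilon)\rho+\epsilon\nu_i$ with $\nu_i\in\mathcal P$. Hence $W(\rho_i)\ge(1-\epsilon)W(\rho)$, which proves continuity.

Formula (14) follows by letting $m_y\downarrow-\infty$ for $y\notin S$.

The function minimized in (14) is unchanged when a constant is added to $m$. If $\max_ym_y=0$, it is at least $\sum_y\nu_y|m_y|$. So it has a minimizer when all $\nu_y$, $y\in S$, are positive. For every $m$ the maximizer defining $T(\gamma)$ is almost surely unique. Thus $G(S,\cdot)$ is differentiable with partial derivatives $\Pr\{T(\gamma)=y\}$, and at a minimizer these equal $\nu_y$. ■

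**Proof of Theorem 7.** Let $F=W-uH$. This function is continuous on $\mathcal P$, so the convex hull of its graph is compact. Among all finite mixtures $\pi=\sum_jw_j\rho_j$ with positive weights there is therefore one which minimizes $\sum_jw_jF(\rho_j)$. Comparison with the trivial mixture gives $\sum_jw_jF(\rho_j)\le F(\pi)$. By (7) this is the required inequality.

It remains to show that each component $\rho=\rho_j$ is $u$-subgaussian. Let $S$ be its support, and take $m$ and $T$ from Lemma 10 for $\rho$. For $a\in\mathbb R^n$ define

$$m^a_y=m_y+\langle a,y-\bar\rho\rangle,\qquad\psi(a)=G(S,m^a)-G(S,m).$$

We will bound $\psi$ from both sides.

Let $\nu$ be a probability measure on $S$. For small $\epsilon>0$, $\rho_\epsilon=(\rho-\epsilon\nu)/(1-\epsilon)$ is also one. Splitting $\rho$ further cannot improve the mixture, so $F(\rho)\le\epsilon F(\nu)+(1-\epsilon)F(\rho_\epsilon)$. By (7), and since $KL(\rho_\epsilon,\rho)=O(\epsilon^2)$,

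$$W(\rho)-\epsilon W(\nu)-(1-\epsilon)W(\rho_\epsilon)\le\epsilon u\,KL(\nu,\rho)+O(\epsilon^2).\tag{15}$$

Lemma 10 gives

$$\begin{aligned}W(\rho)&=G(S,m)-\rho(m),\\W(\rho_\epsilon)&\le G(S,m)-\rho_\epsilon(m),\\W(\nu)&\le G(S,m^a)-\nu(m^a)=G(S,m)-\nu(m)+\psi(a)-\langle a,\bar\nu-\bar\rho\rangle.\end{aligned}$$

So the left side of (15) is at least $\epsilon\big(\langle a,\bar\nu-\bar\rho\rangle-\psi(a)\big)$. Dividing by $\epsilon$ and letting $\epsilon\to0$, we get

$$\langle a,\bar\nu-\bar\rho\rangle-u\,KL(\nu,\rho)\le\psi(a).$$

Maximizing over $\nu$ with (6) yields

$$u\,\Lambda_\rho(a/u)\le\psi(a).\tag{16}$$

For the upper bound, let $\kappa\in[0,\Delta/2]$ be the smallest number for which $\rho$ is $\kappa$-subgaussian. Let $\nu_s$ be the law of $T(\gamma+sa)$. The formula for the derivatives of $G(S,\cdot)$ shows that

$$\frac d{ds}\psi(sa)=\langle a,\bar\nu_s-\bar\rho\rangle.$$

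The law of $\gamma+sa$ has relative entropy $s^2\|a\|^2/2$ with respect to that of $\gamma$. Applying $T$ cannot increase relative entropy, and $\nu_0=\rho$, so $KL(\nu_s,\rho)\le s^2\|a\|^2/2$. By (8), $\|\bar\nu_s-\bar\rho\|\le\kappa s\|a\|$ for $s\ge0$. Integrating over $0\le s\le1$ gives

$$\psi(a)\le\kappa\|a\|^2/2.\tag{17}$$

Together, (16) and (17) give $\Lambda_\rho(a)\le\psi(ua)/u\le\kappa u\|a\|^2/2$ for all $a$. By the minimality of $\kappa$ we have $\kappa^2\le\kappa u$, and hence $\kappa\le u$. ■

## 4 Proof of the upper bounds in Theorem 4

We may assume $\Delta>0$. Let $Q=P$, let $\hat y$ maximize $X_y+m_y$ (with $m=0$ in parts (i) and (iii)), and take the chain of Lemma 8 with $u_0=\Delta/2$. For $a=\sqrt{2\pi}$ we will need

$$J(b):=\int_0^b\ln(1+a/s)\,ds=(a+b)\ln(a+b)-a\ln a-b\ln b.$$

**Proof of (i).** Lemma 9 with $x_0=\bar\pi$ and $\alpha=\sqrt{2\pi}$ gives

$$\mathbb EX_{\hat y}\le(1+r^2)\big(W(\pi)+\epsilon\big)+J(1/2)\,\Delta.$$

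Let $r\to1$ and $\epsilon\to0$, and note that $J(1/2)<1.36$. ■

For (ii) and (iii) the moving point is not available. We use draws from the measures $\pi_k$ instead, as is done for Gaussian observations in [9].

**Proof of (ii) and (iii).** Take any $x_0\in Y$. Fix $L\in\mathbb N$ and use $r=e^{2/L}$ in Lemma 8. Put $\beta=e\sqrt2$ and $s_k=\beta u_0r^{-k}$ for all $k\ge1$. Extend the chain by $\pi_k=\pi$ for $k\le0$ and $\pi_k=\pi_N$ for $k\ge N$, so that $I_j=D_j=0$ unless $1\le j\le N$. Define

$$F_k=\mathbb E\sum_y\pi_k(y)f(y,\pi_k).$$

Since $X$ is centered, $F_k=0$ for $k\le0$ and $F_k=\mathbb EX_{\hat y}$ for $k\ge N$. The martingale property gives

$$F_k-F_{k-L}=\mathbb E\sum_{y,z}\pi_k(y)\pi_{k-L}(z)\big[f(y,\pi_k)-f(z,\pi_k)\big]$$

and

$$\mathbb E\sum_{y,z}\pi_k(y)\pi_{k-L}(z)\|y-z\|^2=2\,\mathbb E\|\tau-\bar\pi_{k-L}\|^2=2\sum_{j>k-L}D_j.$$

So by (11) and (12),

$$F_k-F_{k-L}\le s_k\sum_{j\le k}I_j+\frac1{s_k}\sum_{j>k-L}D_j+s_k\ln\Big(1+\frac{\alpha\Delta}{s_k}\Big).$$

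Sum over $k\ge1$. The left sides add up to $L\,\mathbb EX_{\hat y}$. For the first two terms on the right we sum geometric series, and for the third we use $s_k=\frac r{r-1}(s_k-s_{k+1})$. The result is

$$L(r-1)\,\mathbb EX_{\hat y}\le\beta r\sum_ju_jI_j+\frac{r^L}\beta\sum_j\frac{D_j}{u_j}+r\int_0^{\beta\Delta/2}\ln\Big(1+\frac{\alpha\Delta}s\Big)ds.$$

Since $2r^L=\beta^2$, Lemma 8 bounds the first two terms together by $\beta(r+r^2)(W(\pi)+\epsilon)$. As $L\to\infty$ we have $r\to1$ and $L(r-1)\to2$. Letting also $\epsilon\to0$, we obtain

$$\mathbb EX_{\hat y}\le\beta\,W(\pi)+\frac12\int_0^{\beta\Delta/2}\ln\Big(1+\frac{\alpha\Delta}s\Big)ds.$$

For $\alpha=0$, (9) now gives (ii). For $\alpha=\sqrt{2\pi}$ the last term is $\frac12J(e/\sqrt2)\,\Delta<1.52\,\Delta$. Considering two points at distance $\Delta$ shows that $\Delta\le\sqrt{2\pi}\,G(Y)$, which completes (iii). ■

## 5 Proof of the lower bounds

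The examples have a single peak at a random point of the sphere $\mathbb S^{n-1}$. For a unit vector $U$ and a two-dimensional subspace $V$ not containing $U$, let $P_V$ be the orthogonal projection onto $V$ and put

$$w=1-\|P_VU\|^2,\qquad\ell_V(U)=\sqrt{\ln(1/w)}.$$

**Lemma 11** *Let $C>0$ and let $A$ be the unit ball or the unit sphere. Suppose that for each $n\ge3$ there is a continuous function $\phi:A\times\mathbb S^{n-1}\to\mathbb R$ such that*

*(a) $0\le\phi(x,U)\le C\langle x,U\rangle_+$ and $\phi(U,U)=C$;*

*(b) $\phi(\cdot,U)$ is $\ell_V(U)$-Lipschitz on $A\cap V$ for every two-dimensional subspace $V$ with $U\notin V$.*

*Then for every $c<C$ and all large $n$ there are a process $X$, subgaussian on $A$, and a finite $Y\subset\mathbb S^{n-1}$ with $\mathbb E\max_{y\in Y}X_y>c\sqrt n$.*

**Proof.** Let $U$ be uniform on the sphere. For fixed $V$, the variable $\|P_VU\|^2$ has the beta distribution with parameters $1$ and $(n-2)/2$. Therefore $\zeta=\sqrt{n-2}\,\ell_V(U)$ satisfies $\Pr\{\zeta>t\}=e^{-t^2/2}$ for all $t>0$, whatever the value of $n$.

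Fix $\eta\in(0,C)$ and put $\tilde X_x=\sqrt{n-2}\,(\phi(x,U)-\eta)_+$. For distinct $x,x'\in A$ choose $V$ containing both, and let $Z=(\tilde X_x-\tilde X_{x'})/\|x-x'\|$. By (b), $|Z|\le\zeta$ almost surely. By (a), $Z$ vanishes unless $\|P_VU\|\ge\eta/C$. Since $\ell_V(U)\ge\|P_VU\|$, this gives

$$|Z|\le\zeta\,1\{\zeta\ge t_n\},\qquad t_n=\eta\sqrt{n-2}/C.$$

For $\lambda\ge8/\eta$, (10) and $\mathbb E\zeta=\sqrt{\pi/2}$ give

$$\ln\mathbb Ee^{\lambda(Z-\mathbb EZ)}\le\lambda^2/2+4\lambda\le(1+\eta)\lambda^2/2.$$

For $0<\lambda\le8/\eta$,

$$\ln\mathbb Ee^{\lambda(Z-\mathbb EZ)}\le\mathbb E\big[e^{\lambda Z}-1-\lambda Z\big]\le\frac{\lambda^2}2\,\mathbb E\big[\zeta^2e^{8\zeta/\eta}1\{\zeta\ge t_n\}\big].$$

The last expectation does not depend on $x,x'$ and is at most $1$ for large $n$. For such $n$ the process $X_x=(\tilde X_x-\mathbb E\tilde X_x)/\sqrt{1+\eta}$ is subgaussian on $A$.

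By (a), $\mathbb E\tilde X_x\le C\sqrt n\,\mathbb E|\langle x,U\rangle|\le C$. Evaluating at $x=U$, we find

$$\sup_{x\in\mathbb S^{n-1}}X_x\ge\frac{(C-\eta)\sqrt{n-2}-C}{\sqrt{1+\eta}}.$$

This exceeds $c\sqrt n$ if $\eta$ is small and $n$ is large. The paths are continuous and bounded, so monotone convergence along a countable dense subset of the sphere provides $Y$. ■

For the sets $Y$ in this lemma, $G(Y)\le\mathbb E\|\gamma\|\le\sqrt n$ and $\Delta\le2$.

**Proof of Theorem 2 (ii) and of optimality in Theorem 4 (i).** It suffices to verify the hypotheses of Lemma 11 on the ball with $C=2$. For $0<u\le1$ define $q(u)\ge0$ by

$$q(u)^2=1+2\ln(1/u)-(2-u)^2.$$

The right side vanishes at $u=1$ and has derivative $-2(1-u)^2/u$. So $q$ is well defined, it is positive on $(0,1)$, and $q(u)=O((1-u)^{3/2})$ as $u\to1$. With $a=\langle x,U\rangle$ and $b=\|x-aU\|$ put

$$\phi_u(x)=(2-u)\,a-q(u)\,b,\qquad\phi(x,U)=\Big(\sup_{0<u\le1}\phi_u(x)\Big)_+.$$

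Then $0\le\phi\le2a_+$, with $\phi=2a_+$ when $b=0$. This gives (a).

As a function of $(a,b)$, $\phi$ is lower semicontinuous, so the same bounds show that it is continuous where $b=0$. Near a point with $b>0$ the supremum can be restricted to a compact range of $u$, because $q(u)\to\infty$ as $u\to0$. So $\phi$ is continuous everywhere.

To prove (b), let $x\in V$ and $U\notin V$, and suppose that $\phi(x,U)>0$. Then $a>0$ and $b>0$. By the behaviour of $q$ at the endpoints, the supremum is attained at some $u\in(0,1)$. The first-order condition $a=-q'(u)\,b$ reads $q(u)\,a/b=(1-u)^2/u$. Hence

$$\nabla\phi_u(x)=(2-u)\,U-q(u)\,\frac{x-aU}b=\frac Uu-\frac{q(u)}b\,x.$$

The first expression shows that $\|\nabla\phi_u(x)\|^2=(2-u)^2+q(u)^2=1+\ln u^{-2}$. The second shows that the component of the gradient orthogonal to $V$ has squared norm $wu^{-2}$. Using $\ln t\le t-1$ with $t=wu^{-2}$, we get

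$$\|P_V\nabla\phi_u(x)\|^2=1+\ln u^{-2}-wu^{-2}\le\ln(1/w)=\ell_V(U)^2.$$

Thus at every point of $V$ the function $\phi(\cdot,U)$ is touched from below by a function whose gradient along $V$ at that point has norm at most $\ell_V(U)$. This function is $\phi_u$ where $\phi>0$, and the zero function elsewhere. Along any line in $V$, traversed at unit speed, the lower right Dini derivative of $\phi$ is therefore at least $-\ell_V(U)$. Since $\phi$ is continuous, $\phi(x',U)-\phi(x,U)\ge-\ell_V(U)\|x-x'\|$ for all $x,x'\in V$. Exchanging $x$ and $x'$ gives (b). ■

**Proof of the lower bound in Theorem 4 (ii).** We apply Lemma 11 on the sphere. For $0\le\theta<\pi/2$ let $g=g(\theta)\ge1$ be the solution of $g\,e^{(1-g^2)/2}=\cos\theta$. The function $g$ is continuous and increasing, and integration over its level sets gives

$$\int_0^{\pi/2}g(\theta)\,d\theta=\frac\pi2+\int_1^\infty\arcsin\big(s\,e^{(1-s^2)/2}\big)\,ds.$$

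Since $t\le\arcsin t\le\pi t/2$ on $[0,1]$ and $\int_1^\infty se^{(1-s^2)/2}ds=1$, this is finite and at least $\pi/2+1$. Define

$$\phi(x,U)=\frac{2\sqrt2}\pi\int_0^{\arcsin\langle x,U\rangle_+}g(\theta)\,d\theta,\qquad C=\phi(U,U)\ge\sqrt2\,(1+2/\pi).$$

As a function of $\langle x,U\rangle_+\in[0,1]$, $\phi$ is continuous and convex and vanishes at zero. This gives (a).

For (b), parametrize the unit circle of $V$ by an angle $\omega\in[-\pi,\pi]$ so that $\langle x,U\rangle=\sqrt{1-w}\,\cos\omega$. Replacing $\omega$ by $\min(|\omega|,\pi/2)$ does not change $\phi$ and does not increase distances. So it is enough to consider $0\le\omega\le\pi/2$.

On this arc $\theta(\omega)=\arcsin(\sqrt{1-w}\,\cos\omega)$ satisfies $\theta'^2=1-w/\cos^2\theta$. Therefore

$$g(\theta)^2\,\theta'^2=g^2-w\,e^{g^2-1}\le\ln(1/w),$$

where we used $\ln t\le t-1$ with $t=we^{g^2-1}$. It follows that $|d\phi/d\omega|\le\frac{2\sqrt2}\pi\,\ell_V(U)$. An arc of length at most $\pi/2$ is at most $\frac\pi{2\sqrt2}$ times as long as its chord, which gives (b). ■
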